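# On the Reward Families for Which Uniform Sampling Is Optimal in A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification with two arms. For Bernoulli rewards, Wang, Ariu and Proutiere (2024) proved that no algorithm improves the error exponent of uniform sampling on one instance without losing on another. They conjectured the same for one-parameter exponential families. We show that the result extends that far and no further. Among analytic one-parameter families of finitely supported rewards, uniform sampling is admissible if and only if the family is exponential. In every other family, and for every symmetric decision rule, it is dominated by an algorithm that ends with a run of pulls of a single arm. In some three-valued families arbitrarily close to the Bernoulli family, the improvement is strict on every instance. We also determine the optimal gain for close arms, by an algorithm and a matching lower bound. The exponent rises from the Bhattacharyya distance $B$ to $B+(\Gamma+o(1))B^3$, where $\Gamma=\alpha^4\gamma^2/(108(\alpha^2+9\gamma^2))$, $\gamma$ is Efron's statistical curvature, and $\alpha$ is the skewness of the score.

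## 1. Introduction

We consider A/B testing with a fixed budget when the rewards come from a known one-parameter family. A *model* is a family $(f_\theta)_{\theta\in\Theta}$ of positive probability vectors on a finite set $\mathcal X\subset\mathbb R$, indexed by a compact interval $\Theta$. We assume that $f_\theta$ is real-analytic in $\theta$ on a neighborhood of $\Theta$, and that its mean has a positive derivative.

Under the instance $\mu=(\mu_1,\mu_2)$, arm $k$ gives independent rewards with law $f_{\mu_k}$. Let $\Lambda_1=\{\mu_1>\mu_2\}$, $\Lambda_2=\{\mu_1<\mu_2\}$, $\Lambda=\Lambda_1\cup\Lambda_2\subset\Theta^2$, and $\bar\mu=(\mu_2,\mu_1)$. In each round $t\le T$, an algorithm pulls an arm $A_t$, chosen from the past observations, and sees a reward $X_t$. It then names the arm it believes to be better. If $p_{\mu,T}$ is its error probability, its *exponent* is
$$E(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}} .$$
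An algorithm is *admissible* if no other algorithm has an exponent that is at least as large on all of $\Lambda$ and larger somewhere.

Qin (2022) asked whether uniform sampling is admissible. Wang et al. (2024) showed that it is for two Bernoulli arms. They conjectured an extension to exponential families and left general reward distributions open. Imbens et al. (2025) later dominated uniform sampling with three or more Gaussian arms, by eliminating poor arms early. With two arms, their designs reduce to uniform sampling. Two questions remain.

*Question 1.* For which models is uniform sampling admissible with two arms?

*Question 2.* When it is not, how much can adaptive sampling gain?

**Contributions.**

(a) Uniform sampling is admissible exactly in exponential families (Theorem 2.3). The positive half is a short adaptation of the argument of Wang et al. The converse is our main result. It holds for every symmetric decision rule, so the gain is due to adaptive sampling.

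(b) For a class of models in which uniform sampling has a single best decision rule, we identify all the instances that can be improved, and improve them simultaneously (Theorem 2.5). After an arbitrarily small perturbation of the Bernoulli model, every instance can be improved (Corollary 2.6).

(c) For close arms, we find the optimal gain with its exact constant (Theorem 2.7). For distant arms, the gain can approach a factor of two, which is the most possible (Proposition 5.1).

## 2. Preliminaries and Main Results

### 2.1 Performance of Uniform Algorithms

Write $\ell_\theta=\log f_\theta$ and $\langle r,g\rangle=\sum_x r(x)g(x)$. For $\mu\in\Theta^2$, define
$$B(\mu)=-\log\sum_x\sqrt{f_{\mu_1}(x)f_{\mu_2}(x)},\qquad Q_\mu=e^{B(\mu)}\sqrt{f_{\mu_1}f_{\mu_2}},\qquad L_\mu=\frac{\ell_{\mu_1}-\ell_{\mu_2}}2 .$$
Thus $B$ is the Bhattacharyya distance between the arms, and the distribution $Q_\mu$ is their geometric midpoint. With $u_1=1$ and $u_2=-1$,
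$$f_{\mu_k}=e^{-B(\mu)}\,Q_\mu\, e^{u_kL_\mu}. \tag{1}$$
Summing over $x$ gives
$$\langle Q_\mu,\sinh L_\mu\rangle=0,\qquad \langle Q_\mu,\cosh L_\mu\rangle=e^{B(\mu)}. \tag{2}$$

Comparing empirical means can be inefficient in a general model. We therefore allow any decision rule that favors neither label.

**Definition 2.1.** An algorithm is *uniform* if it pulls the arms alternately and satisfies $E(\mu)=E(\bar\mu)$ for all $\mu\in\Lambda$.

**Lemma 2.2.** *Every uniform algorithm satisfies $E\le B$.*

*Proof.* Take empirical distributions $Q_T\to Q_\mu$ with denominator $\lfloor T/2\rfloor$. Consider the event that the first $\lfloor T/2\rfloor$ rewards of each arm have empirical distribution $Q_T$. By (1), it has probability $e^{-TB(\mu)+o(T)}$, and on it the likelihood ratio of $\mu$ to $\bar\mu$ is bounded above and below. Hence $p_{\mu,T}+p_{\bar\mu,T}\ge e^{-TB(\mu)+o(T)}$. ∎

### 2.2 Main Results

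A model is an *exponential family* if $f_\theta\propto f e^{\eta(\theta)g}$ for some functions $f,g$ on $\mathcal X$ and $\eta$ on $\Theta$. Equivalently, the curve $\ell_\theta$, taken modulo constants, lies on a line.

**Theorem 2.3.** *A model has an admissible uniform algorithm if and only if it is an exponential family. More precisely:*

*(i) In an exponential family, some uniform algorithm has exponent $B$, and every algorithm with $E\ge B$ has $E=B$.*

*(ii) In any other model, there is a nonempty open set $O\subset\Lambda$ with the following property. For every uniform algorithm, with exponent $E_0$, some algorithm has $E\ge E_0$ on $\Lambda$ and $E>B\ge E_0$ on $O$.*

Call $\mu$ *skewed* if $\langle Q_\mu,L_\mu\rangle\ne0$. This says that the Chernoff information between the arms exceeds $B(\mu)$. Primes on $\ell_\theta$ denote derivatives in $\theta$.

**Definition 2.4.** A model on $x_0<\dots<x_d$, with $d\ge2$, is *convexly ordered* if the increments $\kappa_j(\theta)=\ell'_\theta(x_j)-\ell'_\theta(x_{j-1})$ are positive and each ratio $\kappa_{j+1}/\kappa_j$ is strictly increasing in $\theta$.

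**Theorem 2.5.** *In a convexly ordered model:*

*(i) Some uniform algorithm has exponent $B$.*

*(ii) Some algorithm has $E\ge B$ everywhere and $E>B$ on every skewed instance. Almost every instance is skewed.*

*(iii) No algorithm with $E\ge B$ exceeds $B$ on an instance that is not skewed.*

**Corollary 2.6.** *Let $\mathcal X=\{0,\frac12,1\}$, $\Theta=[\frac1{100},\frac14]$, $0<\varepsilon\le\frac12$, and*
$$f_\theta\ \propto\ \big(1-\theta,\ \varepsilon\theta(1-\theta),\ \theta\big).$$
*One algorithm has a strictly larger exponent than every uniform algorithm on every instance.*

At $\varepsilon=0$ this is the Bernoulli model, where no instance can be improved without a loss elsewhere.

To measure the gain, fix $a$ in the interior of $\Theta$ and let $I=\langle f_a,(\ell_a')^2\rangle$. The skewness of the score and the statistical curvature (Efron, 1975) at $a$ are
$$\alpha=\frac{\langle f_a,(\ell'_a)^3\rangle}{I^{3/2}},\qquad \gamma=\frac1I\Big(\min_{s\in\mathbb R}\operatorname{Var}_{f_a}(\ell_a''-s\ell'_a)\Big)^{1/2}.$$

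**Theorem 2.7.** *If $\alpha\ne0$ and $\gamma\neq0$, then*
$$\lim_{\delta\to0}\ \sup_{\text{algorithms}}\ \inf_{\mu\in\Lambda\cap[a-\delta,a+\delta]^2}\frac{E(\mu)-B(\mu)}{B(\mu)^3}\;=\;\Gamma:=\frac{\alpha^4\gamma^2}{108\,(\alpha^2+9\gamma^2)} .$$

### 2.3 Notation and Tools

Let $\mathcal P$ be the set of distributions on $\mathcal X$, and let $\bar\Lambda_i$ be the closure of $\Lambda_i$. Put $U_t=u_{A_t}$ and $D_t=\sum_{s\le t}U_s$. For $r\in\mathcal P$ and $q=(q_1,q_2)\in\mathcal P^2$, define the costs
$$c_k(r,\mu)=\mathrm{KL}(r,f_{\mu_k})-B(\mu)=\mathrm{KL}(r,Q_\mu)-u_k\langle r,L_\mu\rangle,$$
$$J(q,\mu)=\tfrac12c_1(q_1,\mu)+\tfrac12c_2(q_2,\mu),\qquad F_i(q)=\min_{\nu\in\bar\Lambda_i}J(q,\nu).$$

We use the method of types (Cover and Thomas, 2006, Chapter 11): $n$ draws from $f$ have empirical distribution $r$ with probability at most $e^{-n\mathrm{KL}(r,f)}$, and there are polynomially many possible $r$. We also use the following change of measure, proved in Appendix C.

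**Lemma 2.8.** *Fix an algorithm, a compact set $\mathcal K\subset\Lambda$, and a continuous function $G$ on $\mathcal K$. For each large $T$, draw $X_t$ from a distribution $R_t$ that is determined by the past and by $A_t$, and is bounded below by a positive constant. Suppose that each trajectory can be assigned an instance $\nu\in\mathcal K$, from a list of size polynomial in $T$, such that the answer is wrong for $\nu$ and*
$$\sum_{t\le T}c_{A_t}(R_t,\nu)\le TG(\nu)+O(1).$$
*Then $E(\nu)\le B(\nu)+G(\nu)$ for some $\nu\in\mathcal K$.*

## 3. Separated and Skewed Instances

The bound of Lemma 2.2 comes from samples in which both arms look like $Q_\mu$. In an exponential family, a continuum of pairs share this midpoint. In a curved family, the midpoint can reveal the unordered pair $\{\mu_1,\mu_2\}$, and the learner can spend its last pulls on the best experiment for that pair. The next definition captures this situation.

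**Definition 3.1.** An instance $\mu\in\Lambda_i$ is *separated* if, for all $q\in\mathcal P^2$ and $\nu\in\bar\Lambda_{3-i}$, the inequalities $J(q,\mu)\le0$ and $J(q,\nu)\le0$ imply $\nu=\bar\mu$.

Note that $J(q,\mu)+J(q,\bar\mu)=\mathrm{KL}(q_1,Q_\mu)+\mathrm{KL}(q_2,Q_\mu)$. So for separated $\mu$, the two inequalities also imply that $q=(Q_\mu,Q_\mu)$ and that both costs are zero. Being separated and being skewed are both preserved by $\mu\mapsto\bar\mu$.

**Theorem 3.2.** *Let $O\subset\Lambda$ be relatively open in $\Theta^2$ and invariant under $\mu\mapsto\bar\mu$. Suppose that all its instances are separated and skewed. Then for every uniform algorithm, with exponent $E_0$, some algorithm has $E\ge E_0$ on $\Lambda$ and $E>B$ on $O$.*

### 3.1 Proof of Theorem 3.2

For $\tau\in[0,\frac12]$, define the continuous functions
$$\Phi_i(q,\tau,k,r)=\min_{\nu\in\bar\Lambda_i}\big[(1-\tau)J(q,\nu)+\tau c_k(r,\nu)\big],\qquad H(q,\tau)=\max_k\min_r\max_i\Phi_i(q,\tau,k,r).$$
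The key step is the following lemma, which we prove after the theorem.

**Lemma 3.3.** *If $\mu\in O$, then $H(q,\tau)>0$ for all $q$ near $(Q_\mu,Q_\mu)$ and all small $\tau>0$.*

Let $\mathcal B$ be the closure of the set of $(q,\tau)$ such that either $\tau=\frac12$, or $\tau>0$ and $H(q,\tau)\le0$. Let $\tau^*(q)$ be half the Euclidean distance from $(q,0)$ to $\mathcal B$. Then $\tau^*$ is Lipschitz, $\tau^*\le\frac14$, and
$$H(q,\tau)>0\ \text{ for }0<\tau\le\tau^*(q),\qquad \tau^*(Q_\mu,Q_\mu)>0\ \text{ for }\mu\in O. \tag{3}$$

**Algorithm 1 (Alternate, then commit).**

1. Pull the arms alternately. At even times $t$, let $q(t)$ be the pair of empirical distributions. Stop at the first even time $\sigma<T$ with $T-\sigma\le T\tau^*(q(\sigma))$.
2. Set $q=q(\sigma)$ and $\tau=1-\sigma/T$. Give all remaining pulls to an arm $k$ attaining the maximum in $H(q,\tau)$. Let $r$ be the empirical distribution of these rewards.
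3. If step 1 never stops, set $q=q(2\lfloor T/2\rfloor)$ and $\tau=0$, with $k$ and $r$ arbitrary.
4. If $\max_i\Phi_i(q,\tau,k,r)\ge0$, return an index $i$ minimizing $\Phi_i$. Otherwise return the answer of the given uniform algorithm.

By (3), the second case of step 4 occurs only when $\tau=0$, that is, when the pulls alternated throughout. Since $q(t)$ moves by $O(1/t)$ per step, we always have $\tau=\tau^*(q)+O(1/T)$.

Fix $\mu\in\Lambda_1$; the case of $\Lambda_2$ is symmetric. There are polynomially many records $(q,\tau,k,r)$. Each has probability $O(e^{-T(B(\mu)+C)})$, where
$$C=(1-\tau)J(q,\mu)+\tau c_k(r,\mu).$$

*No loss.* If the first case of step 4 returns 2, then $C\ge\Phi_1=\max_i\Phi_i\ge0$. Errors in the second case are errors of the given algorithm. Hence $E(\mu)\ge\min\{B(\mu),E_0(\mu)\}=E_0(\mu)$.

*Strict gain.* Let $\mu\in O$, and suppose that $E(\mu)\le B(\mu)$. Along some sequence of budgets, there are then records on which the answer 2 is possible and $\limsup C\le0$. Pass to a limit $(q,\tau,k,r)$. It satisfies $\tau=\tau^*(q)$.

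If $\tau>0$, the first case of step 4 eventually applies. Then $\lim C\ge H(q,\tau)>0$, a contradiction.

If $\tau=0$, then $J(q,\mu)\le0$, and $q\ne(Q_\mu,Q_\mu)$ by (3). Separation gives $F_2(q)>0\ge F_1(q)$. By continuity, $\Phi_2>\max\{0,\Phi_1\}$ eventually, so the answer is 1. This is again a contradiction. ∎

*Proof of Lemma 3.3.* We may take $\mu\in\Lambda_1$. Write $Q=Q_\mu$, $L=L_\mu$ and $q^0=(Q,Q)$. Let $k$ be the arm with $u_k\langle Q,L\rangle>0$. For small $s\in(0,1)$, the number $\eta=-\log\langle Q,e^{-su_kL}\rangle$ is positive. Fix such an $s$. The variational formula for relative entropy gives
$$\tfrac{1-s}2c_k(r,\mu)+\tfrac{1+s}2c_k(r,\bar\mu)=\mathrm{KL}(r,Q)+su_k\langle r,L\rangle\ge\eta\quad\text{for all }r. \tag{4}$$
Since $\mu$ and $\bar\mu$ are separated and have zero cost at $q^0$,
$$\{\nu\in\Theta^2:J(q^0,\nu)\le0\}=\{\mu,\bar\mu\}. \tag{5}$$
By the symmetry between the arms, it suffices to treat points $q$ with $F_1(q)\le F_2(q)$.

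We claim that all such $q$ near $q^0$ satisfy
$$(1-s)F_1(q)+(1+s)F_2(q)\ge0. \tag{6}$$
Let $\nu^i$ attain $F_i(q)$. By (5), as $q\to q^0$ we have $\nu^1\to\mu$, $\nu^2\to\bar\mu$ and $F_i(q)\to0$. In particular, $\nu^1\in O$. Choose $y$ with $\sum_xy(x)=0$ and $\langle y,L\rangle=1$. At $q^0$, the derivatives of $J(\cdot,\mu)$ and $J(\cdot,\bar\mu)$ in the direction $(-y,y)$ are $1$ and $-1$. Near $q^0$, those of $J(\cdot,\nu^1)$ and $J(\cdot,\nu^2)$ are therefore less than $1+s$ and $-(1-s)$.

If (6) fails, then $z=-F_1(q)/(1+s)$ is small and positive. At $q'=q+z(-y,y)$,
$$J(q',\nu^1)<F_1(q)+(1+s)z=0,\qquad J(q',\nu^2)<F_2(q)-(1-s)z<0 .$$
This contradicts the separation of $\nu^1$ and proves (6).

Now suppose that $H(q,\tau)\le0$ along a sequence $(q,\tau)\to(q^0,0)$ with $\tau>0$ and $F_1(q)\le F_2(q)$. For each term, there are $r$ and $\nu^i\in\bar\Lambda_i$ with
$$(1-\tau)J(q,\nu^i)+\tau c_k(r,\nu^i)\le0,\qquad i=1,2.$$
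By (5), $\nu^1\to\mu$ and $\nu^2\to\bar\mu$. Average the two inequalities with weights $\frac{1-s}2$ and $\frac{1+s}2$. Then (4) and (6) give $\tau(\eta+o(1))\le0$, a contradiction. ∎

## 4. Models in Which Uniform Sampling Is Admissible

### 4.1 Coordinates for Close Arms

Let $a$ be an interior point with $\gamma\neq0$, and rescale $\theta$ so that $I=1$. Then $\psi_1=\ell_a'$ and some function $\psi_2$ are centered and orthonormal in $L^2(f_a)$, with $\ell''_a=-1+\kappa\psi_1+\gamma\psi_2$ for some $\kappa$.

Write $\mu=(\theta+h,\theta-h)$ and $w=h^2$. Both $Q_\mu$ and $S=L_\mu/h$ are analytic and even in $h$. They therefore extend to analytic functions of $(\theta,w)$ on a full neighborhood of $(a,0)$, with
$$\log Q_\mu=\ell_\theta+\tfrac w2\ell''_\theta+O(w^2)+\text{const},\qquad S=\ell'_\theta+\tfrac w6\ell_\theta'''+O(w^2).$$
Put $\xi=\langle Q_\mu,\psi\rangle\in\mathbb R^2$. To first order, $\xi=(\theta-a+\kappa w/2,\ \gamma w/2)$, so $\xi$ is a local analytic coordinate. We write $Q_\xi$, $S_\xi$, $w(\xi)$, and $m_\xi=\langle Q_\xi,S_\xi\rangle$. Each $\xi$ with $w(\xi)>0$ represents two instances $\mu$ and $\bar\mu$, for which $L=\pm\sqrt{w(\xi)}\,S_\xi$.

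The expansions above and (2) give, for $w\ge 0$,
$$Q_\xi=f_a\big(1+\xi\cdot\psi+O(|\xi|^2)\big),\qquad B=\tfrac w2\big(1+O(|\xi|)\big),\qquad m_\xi=-\tfrac w6\big(\alpha+O(|\xi|)\big). \tag{7}$$
Differentiating $\sum_x f_\theta(x)=1$ three times gives $\langle f_a,\ell_a'''\rangle=-3\kappa-\alpha$. Hence
$$b:=\nabla_\xi\langle f_a,S_\xi\rangle\big|_{\xi=0}=-\Big(1,\frac{\alpha}{3\gamma}\Big),\qquad \beta:=|b|^2=1+\frac{\alpha^2}{9\gamma^2}. \tag{8}$$

### 4.2 Proof of Theorem 2.3

*Part (i).* Use the natural parameter, oriented so that the mean increases. Comparing the sums of the sufficient statistic over $\lfloor T/2\rfloor$ pulls of each arm is the likelihood ratio test of $\mu$ against $\bar\mu$, for every $\mu$ at once. By (1) and Lemma 2.2, this rule, with fair tie-breaking, has exponent $B$.

Now let $E\ge B$. Fix $\mu\in\Lambda_1$ and $a=(\mu_1+\mu_2)/2$, so that $Q_\mu=f_a$. We follow Wang et al. (2024). For $\pi=(a-\delta,a+\delta)$ and $\nu\in\Lambda_1$, data processing (Garivier et al., 2019) gives
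$$\sum_k\mathbb E_\pi[N_k]\,\mathrm{KL}(f_{\pi_k},f_{\nu_k})\ge(1-p_{\pi,T})\log(1/p_{\nu,T})-\log2,$$
where $N_k$ counts the pulls of arm $k$. Let $T\to\infty$ and then $\delta\to0$, along subsequences on which $\mathbb E_\pi[N_2]/T$ converges. We obtain a single $x\in[0,1]$ with
$$B(\nu)\le E(\nu)\le(1-x)\mathrm{KL}(f_a,f_{\nu_1})+x\,\mathrm{KL}(f_a,f_{\nu_2})\quad\text{for all }\nu\in\Lambda_1 .$$
For $\nu=(a+x\eta,\,a-(1-x)\eta)$, the two ends are $I\eta^2/8+o(\eta^2)$ and $Ix(1-x)\eta^2/2+o(\eta^2)$. So $x=\frac12$. Taking $\nu=\mu$ gives $E(\mu)=B(\mu)$. The case of $\Lambda_2$ is symmetric.

*Part (ii).* We use two propositions. The first is proved in Appendix A and the second below.

**Proposition 4.1.** *In every model, the skewed instances form a relatively open subset of $\Theta^2$ of full measure.*

**Proposition 4.2.** *If the model is not an exponential family, there is an interior point $a$ such that every instance of $\Lambda$ near $(a,a)$ is separated.*

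Apply Theorem 3.2 to the set $O$ of skewed instances in a small open square around $(a,a)$. ∎

*Proof of Proposition 4.2.* **Choice of $a$.** Let $z(\theta)\in\mathbb R^{\mathcal X}$ be $\ell_\theta$ minus the average of its coordinates. As the mean reward has a positive derivative, $z$ is injective and $z'\ne0$. The curve does not lie on a line, so some linear functional $\varphi_0$ takes equal values at its endpoints and a larger value at another of its points.

For small $\varepsilon>0$, the maximum of $\varphi(z)=\varphi_0(z)+\varepsilon|z|^2$ on the curve is thus attained at an interior parameter $a$. There,
$$\nabla\varphi\cdot z'=0,\qquad \nabla\varphi\cdot z''\le-2\varepsilon|z'|^2<0 .$$
So $z'(a)$ and $z''(a)$ are independent, which means $\gamma\ne0$. Moreover, $Q_\nu=f_a$ means that $z(a)$ is the midpoint of $z(\nu_1)$ and $z(\nu_2)$. By strict convexity of $\varphi$,
$$Q_\nu=f_a\ \text{ only if }\ \nu=(a,a). \tag{9}$$

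**Nearby competitors.** Let $\mu\in\Lambda_1$ and $\nu\in\bar\Lambda_2$ be near $(a,a)$, with half-gaps $h,h'$ and coordinates $\xi,\xi'$. Given $q$, put $y=(q_1-q_2)/2$ and $\hat\xi=\langle q_1+q_2,\psi\rangle/2$. By Pinsker's inequality, there is $c_0>0$ such that
$$J(q,\mu)\ge c_0\big(|\hat\xi-\xi|^2+|y|^2\big)-h\langle y,S_\xi\rangle,\qquad J(q,\nu)\ge c_0\big(|\hat\xi-\xi'|^2+|y|^2\big)+h'\langle y,S_{\xi'}\rangle .$$
Suppose that both costs are nonpositive. If $h'=0$, then $y=0$ and $\xi'=\hat\xi=\xi$, which is impossible since $h>0$. If $h'>0$, divide by $h$ and $h'$ and add:
$$\frac{c_0}{\max(h,h')}\Big(\tfrac12|\xi-\xi'|^2+2|y|^2\Big)\le\langle y,S_\xi-S_{\xi'}\rangle=O\big(|y|\,|\xi-\xi'|\big).$$
On a small enough neighborhood $N$ of $(a,a)$, this forces $\xi=\xi'$, that is, $\nu=\bar\mu$.

**Distant competitors.** Suppose that a sequence of non-separated instances tends to $(a,a)$. By the previous step, their witnesses $(q,\nu)$ eventually have $\nu\notin N$. A limit point $(q,\nu)$ satisfies $J(q,(a,a))\le0$, so $q=(f_a,f_a)$. It also satisfies $\mathrm{KL}(f_a,Q_\nu)=J(q,\nu)\le0$ with $\nu\neq(a,a)$. This contradicts (9). ∎

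### 4.3 Proofs of Theorem 2.5 and Corollary 2.6

The following proposition is proved in Appendix B.

**Proposition 4.3.** *In a convexly ordered model, every instance is separated.*

*Proof of Theorem 2.5.* (i) Points of the diagonal have nonnegative cost $J$, so Proposition 4.3 gives $\max(F_1,F_2)\ge0$ everywhere. Alternate the arms and return the index with the smaller $F_i(q(2\lfloor T/2\rfloor))$, breaking ties fairly. An error under $\mu$ requires $J(q,\mu)\ge0$. By the method of types and Lemma 2.2, the exponent is $B$.

(ii) Apply Theorem 3.2 to this algorithm and to the set of all skewed instances, and use Proposition 4.1.

(iii) Let $\langle Q_\mu,L_\mu\rangle=0$ and $v=\langle Q_\mu,L_\mu^2\rangle>0$. Draw the rewards from $R_t=Q_\mu(1-sU_tL_\mu)$, with $s>0$ small. The cost per round is $sv+O(s^2)$ for $\mu$ and $-sv+O(s^2)$ for $\bar\mu$. By Lemma 2.8 with $\mathcal K=\{\mu,\bar\mu\}$, either $E(\bar\mu)<B(\bar\mu)$ or $E(\mu)\le B(\mu)+O(s)$. The first is excluded, and we let $s\to0$. ∎

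*Proof of Corollary 2.6.* Here $\kappa_1=1/\theta$ and $\kappa_2=1/(1-\theta)$. So the mean has a positive derivative and the model is convexly ordered. Moreover,
$$0<-\ell'_\theta(0)=\frac1{1-\theta}+\frac{\varepsilon(1-2\theta)}{1+\varepsilon\theta(1-\theta)}<2\le\frac{\kappa_1}2 .$$
Integrating gives $0<-L_\mu(0)<L_\mu(\frac12)<L_\mu(1)$ for $\mu\in\Lambda_1$. Put $s=L_\mu(0)/\sinh L_\mu(0)$. Since $z/\sinh z$ decreases in $|z|$, (2) yields
$$\langle Q_\mu,L_\mu\rangle=\langle Q_\mu,L_\mu-s\sinh L_\mu\rangle<0.$$
Every instance is therefore skewed. Theorem 2.5(ii) and Lemma 2.2 conclude the proof. ∎

## 5. The Exact Gain from Adaptive Sampling

We prove Theorem 2.7 in the coordinates of Section 4.1. Note that $\Gamma=\alpha^4/(972\beta)$. So by (7),
$$\frac{m_\xi^4}{6\beta\,w(\xi)}=\big(\Gamma+O(|\xi|)\big)B^3 . \tag{10}$$

The algorithm and the lower bound rest on the same identity. Given a time $\sigma=T-n$ and a number $m$, define
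$$\lambda_t=\frac mn\big((t-\sigma)U_t+D_{t-1}\big),\qquad \sigma<t\le T .$$
With $i=t-\sigma$, we have
$$iU_t+D_{t-1}=iD_t-(i-1)D_{t-1},\qquad (iU_t+D_{t-1})^2=i^2-i+iD_t^2-(i-1)D_{t-1}^2.$$
Thus, for every sequence of pulls,
$$\sum_{t>\sigma}\lambda_t=mD_T,\qquad \sum_{t>\sigma}\lambda_t^2=m^2\Big(\frac{n^2-1}{3n}+\frac{D_T^2}n\Big). \tag{11}$$

### 5.1 An Optimal Algorithm

Fix a small $\varepsilon>0$. On the disc $\{|\xi|\le\varepsilon\}$, define
$$\tau(\xi)=(1-\sqrt\varepsilon)\,\frac{\alpha^2\max\{w(\xi),0\}}{36\beta}.$$

**Algorithm 2.**

1. Pull the arms alternately. Let $\hat\xi(t)$ be the projection of $\frac1t\sum_{s\le t}\psi(X_s)$ onto the disc. Stop at the first even time $\sigma$ with $T-\sigma\le T\tau(\hat\xi(\sigma))+2$.
2. Set $n=T-\sigma$, $\hat\xi=\hat\xi(\sigma)$, $\hat S=S_{\hat\xi}$ and $m=m_{\hat\xi}$. For $t\ge\sigma$, define
$$Z_t=\sum_{s\le t}U_s\hat S(X_s),\qquad W_t=Z_t-mD_t\,\frac{T-t}n .$$
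3. In each round $t>\sigma$, pull arm 1 if $mW_{t-1}\ge0$, and arm 2 otherwise.
4. Return 1 if $Z_T>0$, and 2 otherwise.

We have $D_\sigma=0$, $n\ge1$, and $n=T\tau(\hat\xi)+O(1)$. We show that
$$E\ge B+(1-O(\sqrt\varepsilon))\,\Gamma B^3\quad\text{on }\Lambda\cap[a-\varepsilon^2,a+\varepsilon^2]^2 .$$
Below, additive terms $O(1)$ are bounded in $T$ for a fixed instance. All other implied constants depend only on the model and on $a$.

Let $\mu\in\Lambda_1$ have coordinate $\xi$ and half-gap $h=\sqrt w\le\varepsilon^2$. Put $\Delta=S_\xi-\hat S$ and $\rho=|\xi-\hat\xi|$, so that $\Delta=O(\rho)$. By (1),
$$p_{\mu,T}\le e^{-TB(\mu)}\ \mathbb E\exp\Big(-h|Z_T|+h\sum_{t\le T}U_t\Delta(X_t)\Big), \tag{12}$$
where the rewards are now i.i.d. with law $Q_\xi$. For $\bar\mu$, only the sign of the last sum changes, and we never use that sign. We split the expectation according to the polynomially many values of $\sigma$ and of the empirical distributions $q$ at time $\sigma$.

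*First stage.* Let $K=\frac12\sum_k\mathrm{KL}(q_k,Q_\xi)$, $\bar q=(q_1+q_2)/2$ and $\zeta=\hat\xi-\xi$. Since $\hat\xi$ is a projection onto a disc containing $\xi$, we have $\zeta\cdot(\langle\bar q,\psi\rangle-\xi)\ge\rho^2$. Hence
$$K\ge\mathrm{KL}(\bar q,Q_\xi)\ge\zeta\cdot(\langle\bar q,\psi\rangle-\xi)-\log\langle Q_\xi,e^{\zeta\cdot(\psi-\xi)}\rangle\ge(1-O(\varepsilon))\rho^2/2 .$$
With Pinsker's inequality, this gives
$$h\Big|\sum_{t\le\sigma}U_t\Delta(X_t)\Big|=O\big(\sigma h\rho|q_1-q_2|\big)=O(\sigma hK).$$
The value $(\sigma,q)$ has probability at most $e^{-\sigma K}$, and $\sigma\ge(1-O(\varepsilon))T$. So the first stage contributes a factor of at most
$$\exp\big(-T(1-O(\varepsilon))\rho^2/2\big). \tag{13}$$

*Second stage, when $\rho>\varepsilon w$.* Drop the term $-h|Z_T|$. Since $\tau(\hat\xi)=O(w+\rho)=O(\rho/\varepsilon)$, the remaining sum is $O(hn\rho)=O(\varepsilon T\rho^2)+O(1)$. Together with (13), the contribution is $O(e^{-T\varepsilon^2w^2/4})$. This suffices, because $w\le\varepsilon^4$ gives $\varepsilon^2w^2/4\ge\Gamma B^3$.

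*Second stage, when $\rho\le\varepsilon w$.* Now $w(\hat\xi)=(1+O(\varepsilon))w$ and $m=-(1+O(\varepsilon))\alpha w/6$. In particular, $2|m|\le h$. Write
$$dW_t=W_t-W_{t-1}=U_t(\hat S(X_t)-m)+\lambda_t .$$
The sampling rule ensures that $mU_tW_{t-1}=|mW_{t-1}|$, and hence that $mU_t\,dW_t\le|m|(|W_t|-|W_{t-1}|)$. Summation by parts gives
$$\sum_{t>\sigma}(t-\sigma)\,mU_t\,dW_t\le n|mW_T|,$$
$$\sum_{t>\sigma}mD_{t-1}\,dW_t=mD_TW_T-\sum_{t>\sigma}mU_tW_t\le n|mW_T|+O(n).$$
As $W_T=Z_T$, we obtain $\sum_{t>\sigma}\lambda_t\,dW_t\le h|Z_T|+O(1)$. The remaining part of the exponent in (12) is therefore at most $\sum_{t>\sigma}Y_t+O(1)$, where
$$Y_t=hU_t\Delta(X_t)-\lambda_tU_t(\hat S(X_t)-m)-\lambda_t^2 .$$

Here $U_t$ and $\lambda_t=O(w)$ are determined by the past. Under $Q_\xi$, the function $\hat S$ has mean $m+O(\varepsilon w)$ and variance $1+O(\varepsilon)$. Thus
$$\log\mathbb E[e^{Y_t}\mid\text{past}]\le hU_t\langle Q_\xi,\Delta\rangle-\tfrac12\lambda_t^2+O(\varepsilon w^2).$$
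By (8), $|\langle Q_\xi,\Delta\rangle|\le(1+O(\varepsilon))\sqrt\beta\,\rho$. Sum over $t$ using (11), and maximize over $D_T$. On every path, the sum of these conditional log-moments is at most
$$(1+O(\varepsilon))\frac{n\beta w}{m^2}\cdot\frac{\rho^2}2-(1-O(\varepsilon))\frac{nm^2}6+O(1). \tag{14}$$
The product of the variables $e^{Y_t}/\mathbb E[e^{Y_t}\mid\text{past}]$ has mean one. So (14) bounds the logarithm of the second-stage contribution.

Finally, $n\beta w/m^2=T(1-\sqrt\varepsilon)(1+O(\varepsilon))+O(1)$. For small $\varepsilon$, the first term of (14) is thus absorbed by (13). By (10), the second term is $-T(1-O(\sqrt\varepsilon))\Gamma B(\mu)^3+O(1)$. This proves that the limit in Theorem 2.7 is at least $\Gamma$.

### 5.2 A Matching Lower Bound on the Error

Fix any algorithm and a small $h>0$. Let $\xi^0$, $Q$, $S$ and $m$ be the quantities attached to $(a+h,a-h)$. Put $v=\operatorname{Var}_Q S$ and $\tau_0=m^2/(\beta h^2)$. Both $m$ and $\tau_0$ are of order $h^2$. Terms $o(1)$ refer to $h\to0$, uniformly over trajectories and over sufficiently large $T$. In particular, $v=1+o(1)$.

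Draw the rewards from $Q$ until the first time $\sigma$ with
$$n:=T-\sigma\le\max\{\tau_0T,\ |D_\sigma|/2\}.$$
Then $n\ge\tau_0T-1$, and $|D_t|\le3n+3$ for $t\ge\sigma$. Moreover,
$$n\le\tau_0T\quad\text{or}\quad|D_T|\ge n. \tag{15}$$
After time $\sigma$, draw the rewards from
$$R_t=Q\,\big(1-U_t\lambda_t(S-m)/v\big).$$
This is a distribution, since $|\lambda_t|\le5|m|$. By (11),
$$\sum_{t\le T}U_t\langle R_t,S\rangle=mD_T-\sum_{t>\sigma}\lambda_t=0 .$$
So the evidence about the order of the two reference arms cancels, whatever the algorithm does.

Let $\varsigma=1$ if the answer is 2, and $\varsigma=-1$ otherwise. Put $d=D_T/n$ and
$$\xi=\xi^0+\varsigma\,h\tau_0\,d\,b .$$
Since $\xi-\xi^0=O(h^3)$, we have $w(\xi)=(1+o(1))h^2$. Assign to the trajectory the instance $\nu$ with coordinate $\xi$ and $L_\nu=\varsigma\sqrt{w(\xi)}\,S_\xi$. The answer is wrong for $\nu$. This instance depends only on $(n,D_T,\varsigma)$, and it stays in a compact subset of $\Lambda$ that depends only on $h$.

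We compute its cost. We have
$$\mathrm{KL}(R_t,Q_\xi)=\mathrm{KL}(R_t,Q)+\mathrm{KL}(Q,Q_\xi)+\langle R_t-Q,\log(Q/Q_\xi)\rangle.$$
The middle term is $(1+o(1))|\xi-\xi^0|^2/2$. The other two vanish for $t\le\sigma$. For $t>\sigma$, they equal $(1+o(1))\lambda_t^2/2$ and $O(h^5)$. With $x=\tau_0T/n$, (11) gives
$$\sum_t\mathrm{KL}(R_t,Q_\xi)\le nm^2\Big(\frac16+\frac{d^2}2+\frac{xd^2}2+o(1)\Big).$$
By the cancellation above and (8),
$$\sum_tU_t\langle R_t,L_\nu\rangle=\varsigma\sqrt{w(\xi)}\,\Big(D_T\langle Q,S_\xi-S\rangle+O(nh^5)\Big)=nm^2\big(d^2+o(1)\big).$$
Subtracting,
$$\sum_tc_{A_t}(R_t,\nu)\le nm^2\Big(\frac16+o(1)-\frac{(1-x)d^2}2\Big).$$

If $n\le\tau_0T$, then $x=1+O(1/n)$. Otherwise $x<1$ and $d^2\ge1$ by (15), so the bracket is at most $x(\frac16+o(1))$. In both cases, the cost is at most $T\tau_0m^2(\frac16+o(1))+O(1)$.

Lemma 2.8 and (10) now give an instance $\nu$ within $O(h)$ of $(a,a)$ with
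$$E(\nu)\le B(\nu)+(\Gamma+o(1))B(\nu)^3.$$
Letting $h\to0$ completes the proof of Theorem 2.7. ∎

### 5.3 Distant Arms

**Proposition 5.1.** *For every algorithm with $E(\mu)=E(\bar\mu)$ on $\Lambda$, some uniform algorithm has exponent $E/2$. Conversely, for every $\eta>0$, there is a model in which some algorithm has $E\ge B$ everywhere, while every uniform algorithm has exponent at most $(\frac12+\eta)B$ on some instance.*

*Proof.* With $\lfloor T/2\rfloor$ rewards from each arm, one can simulate any algorithm with budget $\lfloor T/2\rfloor$. This proves the first claim.

For the second, let the reward be $0$ with probability $\frac12$ and $1+\mathrm{Bin}(M,\theta)$ otherwise, with $\Theta=[\frac14,\frac34]$. Always pull an arm with the fewest nonzero rewards. At the end, compare the sums of equally many nonzero rewards, discarding at most one. Let $\varrho$ be the Bhattacharyya coefficient of the two binomial laws. Given $N\sim\mathrm{Bin}(T,\frac12)$ nonzero rewards, the error probability is at most $\varrho^{N-1}$. Since $\mathbb E\varrho^N=e^{-TB}$, we get $E\ge B$.

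Under alternation, arm 1 gives only zeros with probability at least $2^{-\lceil T/2\rceil}$. On this event, the instances $(\frac34,\frac12)$ and $(\frac14,\frac12)$ are indistinguishable. One of them therefore has exponent at most $\frac12\log2$, whereas $B\to\log2$ for both as $M\to\infty$. ∎

## 6. Related Work and Discussion

### 6.1 The Questions Left Open by Wang et al. (2024)

The exponent bound of Wang et al. for consistent and stable algorithms is
$$g(\tfrac12,\mu)=\min_\theta\tfrac12\sum_k\mathrm{KL}(f_\theta,f_{\mu_k}).$$
By (1), it equals $B(\mu)+\min_\theta\mathrm{KL}(f_\theta,Q_\mu)$. It therefore coincides with $B(\mu)$ exactly when the midpoint $Q_\mu$ belongs to the model. A gap between these two quantities does not by itself give a better algorithm, since any departure from alternation must also be harmless on all other instances. Theorem 3.2 provides such an algorithm. Theorem 2.3(i) confirms their conjecture for finitely supported rewards, and Theorem 2.3(ii) shows that it cannot be extended to any other model in our class.

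### 6.2 Fixed-Budget Best-Arm Identification

Kaufmann et al. (2016) showed that a static allocation is optimal for two Gaussian arms with known variances. Degenne (2023) showed that no algorithm matches the best static allocation on all two-armed Bernoulli instances. Goldberger (2026) proved the analogous statement for three or more arms in every regular one-parameter natural exponential family. These are impossibility results for exponential families. The closest domination result is that of Imbens et al. (2025), which requires three arms. The view of the problem as a game against an adversary who chooses empirical distributions appears in Komiyama et al. (2022).

### 6.3 Testing, Selection and Curvature

Hayashi (2009) showed that adaptive experiments do not improve the error exponents for two simple hypotheses. When the pair $\{\mu_1,\mu_2\}$ is known, it is thus optimal to pull only one arm. Step 2 of Algorithm 1 exploits this, and Lemma 2.8 uses arm-dependent reward laws, as his converse does. Sampling according to the current leader is an old idea in selection (Sobel and Weiss, 1970).

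Our rule based on $F_1$ and $F_2$ is a weighted likelihood ratio test of the kind studied by Feder and Merhav (2002). Liese and Miescke (1999) study when one selection rule attains the optimal rates for all values of a nuisance parameter, with the sampling design fixed. In estimation, curvature governs second-order efficiency (Efron, 1975), and exponential convexity governs large-deviation optimality (Kester and Kallenberg, 1986). Our results give these notions a similar role in the choice of a sampling rule.

## 7. Conclusion

For analytic one-parameter models with finitely many reward values, the admissibility of uniform sampling in A/B testing characterizes exponential families. Outside them, adaptive sampling gains on an open set of instances and loses nowhere. For close arms, the optimal gain is of order $B^3$, with a constant determined by curvature and skewness. For distant arms, the exponent can nearly double.

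We do not treat continuous rewards. A classification there must deal with a further case, since in a location family with symmetric noise no instance is skewed.

## Appendix A. Proof of Proposition 4.1

The function $\mu\mapsto\langle Q_\mu,L_\mu\rangle$ is analytic, so it suffices to show that it is not identically zero. We use the following result.

**Theorem (Ax, 1971).** *Let $y_1,\dots,y_n$, with $n\ge1$, be analytic functions on an interval. Suppose that no nontrivial rational linear combination of them is constant. Then the field $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

Let $y(\theta)=\ell_\theta/2$ and $g(\theta)=e^{y(\theta)}$ in $\mathbb R^{\mathcal X}$. Products and quotients of vectors are coordinatewise. Let $\mathcal N$ be the lattice of integer vectors $j$ such that $\langle j,y(\theta)\rangle$ is a constant, denoted $k_j$. Put $R=\mathcal N^\perp$ and $n=\dim R$.

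Then $n\ge1$ is the rational dimension of the span of the coordinates of $y$ modulo constants. The Zariski closure $V$ of the analytic curve $(g(\theta),y(\theta))$ is irreducible, and Ax's theorem gives $\dim V\ge n+1$.

Suppose that no instance is skewed. Let $W$ be the linear span of the vectors $g(\theta)$. The curve then satisfies the following equations, which are polynomial after clearing denominators:
$$g\in W;\qquad \langle j,y\rangle=k_j\ \text{ and }\ \prod_xg_x^{j_x}=e^{k_j}\quad(j\in\mathcal N);$$
$$\langle gy,\,g(\theta')\rangle=\langle g,\,g(\theta')y(\theta')\rangle\quad(\theta'\in\Theta).$$

Linearize them at a point $(g,y)$ of the curve, and let $R_0=\{z\in R:gz\in W\}$. A real solution $(\dot g,\dot y)$ has $\dot g/g\in R_0$ and $\dot y\in R$. If $\dot g=0$, the last equations give $g\dot y\perp W$, so $\sum_xg_x^2\dot y_xz_x=0$ for all $z\in R_0$. This bilinear form is positive definite, so such $\dot y$ lie in a space of dimension $n-\dim R_0$.

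The solution space therefore has dimension at most $\dim R_0+(n-\dim R_0)=n$. The same holds over $\mathbb C$, since the coefficients are real. This space contains the Zariski tangent space of $V$, so $\dim V\le n$, a contradiction. ∎

## Appendix B. Proof of Proposition 4.3

A function on a finite subset of $\mathbb R$ is called strictly convex if its consecutive slopes strictly increase. Integrating the conditions of Definition 2.4 gives two facts for $\theta<\theta'<\theta''$:

- The function $\ell_{\theta'}-\ell_\theta$ is strictly increasing on $\mathcal X$.
- The function $\ell_{\theta''}-\ell_{\theta'}$ is a strictly convex function of $\ell_{\theta'}-\ell_\theta$. Equivalently, the latter is a strictly concave function of the former.

**Lemma B.1.** *Let $Y$ take finitely many values, at least three, and let $g_1,g_2$ be strictly convex on its range. If $\operatorname{Cov}(g_1(Y),Y)=0$, then $\operatorname{Cov}(g_1(Y),g_2(Y))>0$.*

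*Proof.* Interpolate both functions linearly, and center $g_1$. It is nonzero and orthogonal to affine functions, so it changes sign at least twice. By convexity, it is negative exactly on an interval $(z_1,z_2)$ that lies inside the convex hull of the range of $Y$ and contains a value of $Y$. Subtract from $g_2$ its chord through $z_1$ and $z_2$, which leaves the covariance unchanged. The result is negative on $(z_1,z_2)$ and nonnegative elsewhere. Its product with $g_1$ therefore has positive mean. ∎

Let $\mu\in\Lambda_1$ and $\nu\in\bar\Lambda_2\setminus\{\bar\mu\}$. Suppose that $J(q,\mu)\le0$ and $J(q,\nu)\le0$.

If $\nu=(\theta,\theta)$, then $q=(f_\theta,f_\theta)$ and $Q_\mu=f_\theta$. So $\ell_{\mu_1}-\ell_\theta$ and $\ell_\theta-\ell_{\mu_2}$ differ by a constant. The first fact forces $\mu_2<\theta<\mu_1$, and the second then gives a contradiction.

Now let $\nu\in\Lambda_2$ and $Q=Q_\nu$. Define
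$$Y=\ell_{\nu_2}-\ell_{\nu_1},\qquad P_1=\ell_{\mu_1}-\ell_{\nu_2},\qquad P_2=\ell_{\mu_2}-\ell_{\nu_1},$$
$$g_1=e^{(s-1/2)Y+sP_1},\qquad g_2=e^{(1/2-s)Y+sP_2}.$$
Recall that $\min_r[s\mathrm{KL}(r,f)+(1-s)\mathrm{KL}(r,\tilde f)]=-\log\sum_x f^s\tilde f^{1-s}$. Applying this to each arm gives, for $0<s\le\frac12$,
$$sJ(q,\mu)+(1-s)J(q,\nu)\ \ge\ \frac12\log\frac{\langle Q,e^{(P_1+P_2)/2}\rangle^{2s}}{\langle Q,g_1\rangle\langle Q,g_2\rangle}\ \ge\ \frac12\log\frac{\langle Q,g_1g_2\rangle}{\langle Q,g_1\rangle\langle Q,g_2\rangle}.$$
The second step is Jensen's inequality. To reach a contradiction, it suffices to find $s\in(0,\frac12]$ with $\operatorname{Cov}_Q(g_1,g_2)>0$.

*Case 1: $(\mu_1-\nu_2)(\mu_2-\nu_1)>0$.* For $s=\frac12$, the functions $g_1$ and $g_2$ are both strictly increasing or both strictly decreasing. Their covariance is positive.

*Case 2: one of the intervals $[\mu_2,\mu_1]$ and $[\nu_1,\nu_2]$ contains the other.* Replacing $(\mu,\nu,q_1,q_2)$ by $(\bar\nu,\bar\mu,q_2,q_1)$ if necessary, assume that $\mu_2\le\nu_1<\nu_2\le\mu_1$. As a function of $Y$, $P_1$ is either zero or increasing and strictly convex. Likewise, $P_2$ is either zero or decreasing and strictly convex. They are not both zero. For $0<s<\frac12$, both $g_1$ and $g_2$ are thus strictly convex in $Y$.

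If $P_1\ne0$, then $\operatorname{Cov}_Q(g_1,Y)$ is negative at $s=0$ and positive at $s=\frac12$. If $P_2\neq0$, then $\operatorname{Cov}_Q(g_2,Y)$ is positive at $s=0$ and negative at $s=\frac12$. So one of these covariances vanishes at some $s\in(0,\frac12)$, and Lemma B.1 applies. ∎

## Appendix C. Proof of Lemma 2.8

Let $\mathbb Q$ be the law of the trajectory when the rewards are drawn from $R_t$. Some instance $\nu_T$ is assigned on an event $\mathcal E$ whose $\mathbb Q$-probability is at least an inverse polynomial in $T$. Under $\mathbb Q$, the quantity
$$\log\frac{d\mathbb Q}{d\mathbb P_{\nu_T}}-TB(\nu_T)-\sum_{t\le T}c_{A_t}(R_t,\nu_T)$$
is a sum of bounded martingale differences. By Azuma's inequality, it exceeds $T^{2/3}$ with probability $e^{-\Omega(T^{1/3})}$. Therefore
$$p_{\nu_T,T}\ge\mathbb P_{\nu_T}(\mathcal E)\ge\exp\big(-T(B(\nu_T)+G(\nu_T))-o(T)\big).$$
Along a subsequence, $\nu_T\to\nu\in\mathcal K$. Eventually $\nu_T$ and $\nu$ have the same best arm, and their likelihoods differ by a factor $e^{o(T)}$, uniformly over trajectories. Hence $E(\nu)\le B(\nu)+G(\nu)$. ∎
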